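\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,geometry}
\biboptions{numbers,sort&compress}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}
\newcommand{\be}{\mathbf e}\newcommand{\ii}{\mathbf i}
\newcommand{\cE}{\mathcal E}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}\newcommand{\cO}{\mathrm{Osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The sharp H\"older threshold for stability of finite volume approximation of conservative space-fractional diffusion equations with unequal orders, and optimal preconditioning above it}
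\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Crank--Nicolson finite volume scheme on uniform grids for conservative space-fractional diffusion equations on the unit cube, with order $2-\delta_i\in(1,2)$ in the $i$-th direction and space-dependent diffusivities. The regularity that the diffusivities need is governed by
\[
\sigma_*=\frac{\delta_{\max}-\delta_{\min}}{2(2-\delta_{\min})}.
\]
Suppose that they are nondegenerate and H\"older continuous with an exponent $\sigma>\sigma_*$; contrast and skewness are arbitrary. For sufficiently small, otherwise unrelated, step sizes we prove that the scheme is $L^2$-stable and convergent, and that unrestarted GMRES with a constant-coefficient sine transform preconditioner converges at a linear rate independent of the step sizes. If the orders are not all equal, the condition $\sigma>\sigma_*$ is sharp for stability. In every small $C^{\sigma_*}$ ball around the constant $1$, equipped with the uniform metric, a generic scalar diffusivity makes the scheme unstable along a sequence of grids, however small the time steps are. In particular, in two or more dimensions, $1/4$ is the least H\"older exponent that guarantees stability for all orders.
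\end{abstract}

\begin{keyword}
Crank--Nicolson finite volume approximation, Variable diffusivity, Sine transform-based preconditioners, GMRES, Critical H\"older exponent

\noindent{\it Mathematics Subject Classification:} 65M08, 65M12, 65F08, 65F10, 35R11
\end{keyword}
\end{frontmatter}

\section{Introduction}
Conservative space-fractional diffusion equations (SFDEs) combine local mass balance with a fractional Fick law. They model anomalous transport in heterogeneous media, where the diffusivity varies from point to point and the order of the flux may depend on the direction.

Let $\Omega=(0,1)^d$. The problem treated in this paper is
\begin{equation}\label{pde}
\begin{cases}
\dfrac{\partial u}{\partial t}-\displaystyle\sum_{i=1}^d\frac{\partial}{\partial x_i}\Big(k_{i,+}(x)\frac{\partial^{1-\delta_i}u}{\partial x_i^{1-\delta_i}}-k_{i,-}(x)\frac{\partial^{1-\delta_i}u}{\partial(-x_i)^{1-\delta_i}}\Big)=f&\text{in }\Omega\times(0,T],\\[2mm]
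u=0\ \text{ outside }\Omega,\qquad u(\cdot,0)=u_0,
\end{cases}
\end{equation}
with left and right Riemann--Liouville (R-L) derivatives. We number the directions so that $0<\delta_1\le\dots\le\delta_d<1$ and put
\[
a_i:=2-\delta_i\in(1,2),\qquad \sigma_*:=\frac12\Big(1-\frac{a_d}{a_1}\Big)=\frac{\delta_d-\delta_1}{2(2-\delta_1)}\in\Big[0,\frac14\Big).
\]
With $[\,\cdot\,]_\sigma$ the H\"older seminorm on $\overline\Omega$, our positive results assume
\begin{equation}\label{H}
k_{i,\pm}\ge0,\qquad 0<k_{\min}\le k_{i,+}+k_{i,-}\le k_{\max},\qquad [k_{i,\pm}]_\sigma\le H,\qquad \sigma_*<\sigma<1.\tag{H}
\end{equation}

For constant diffusivities, the Crank--Nicolson finite volume (CN-FV) scheme was analyzed by Fu and coauthors \cite{FSWZ,FLW}. Qu, Lei, Hon and Huang \cite{QLHH} recently built a sine transform preconditioner for its three-dimensional version. Using the spectral bounds of \cite{HLNS}, they proved convergence rates for CG and GMRES that do not depend on the step sizes. They left high-dimensional conservative SFDEs with variable coefficients for future work, and this is our starting point.

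Variable coefficients are better understood in non-conservative form. Lin and Ng \cite{LN} obtained a GMRES rate independent of the step sizes for Riesz equations with partially Lipschitz coefficients and small time steps; see also \cite{SZGS,HQHL,KIKST}. For conservative FV schemes, circulant-based preconditioners and multigrid methods were studied through eigenvalue clustering and spectral distribution in \cite{PNW,DMS}. The conservative form has a difficulty of its own. Its Galerkin form is coercive for constant coefficients \cite{ER}, but Wang and Yang \cite{WY,YW} showed that a variable diffusivity can destroy coercivity. In one dimension they turned to a Petrov--Galerkin formulation in which both the flux of the trial function and the derivative of the test function lie in $L^2$.

When the orders differ, no such choice suits all directions at once, because $|\xi_d||\xi_1|^{a_1-1}$ is not bounded by the symbol $1+\sum_i|\xi_i|^{a_i}$. We show that this mismatch forces a definite amount of regularity on the coefficients. By comparison, operators with unequal orders admit a theory with measurable coefficients in symmetric form \cite{CK}, and with continuous coefficients in diagonal non-conservative form \cite{Ch}. H\"older conditions that depend on the orders do occur, as sufficient conditions, for stochastic equations with anisotropic jump noise \cite{FJR,KKR}. To our knowledge, no sharp condition was known for \eqref{pde}.

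The paper makes two contributions.
\begin{enumerate}
\item Under \eqref{H}, and for sufficiently small step sizes with no relation between them, the preconditioner of \cite{QLHH} remains optimal (Theorem \ref{thm:gmres}) and the CN-FV scheme is stable (Theorem \ref{thm:stab}). For $f=0$ and every $u_0\in L^2(\Omega)$, the scheme converges to a semigroup solution of \eqref{pde} (Theorem \ref{thm:conv}).
\item If $\delta_1<\delta_d$, stability fails at $\sigma=\sigma_*$, even for a scalar diffusivity $k_{i,\pm}=k$ that is arbitrarily close to $1$ in $C^{\sigma_*}$. The failure is generic, and no restriction on the time step removes it (Theorem \ref{thm:neg}).
\end{enumerate}
An argument in the energy norm, like those in \cite{QLHH,LN}, needs the coefficients to be multipliers of $H^{\delta_i/2}$. In H\"older terms this means $\sigma>\delta_d/2$. For the parameters $(0.7,0.8,0.9)$ tested in \cite{QLHH} that bound is $0.45$, whereas $\sigma_*=1/13$. We therefore keep the idea of different trial and test norms from \cite{WY}, and construct a pair for which exactly $\sigma_*$ derivatives fall on the coefficient. The other tools are classical: G\aa rding's inequality, dyadic localization at the boundary, and two-scale correctors \cite{BLP}, which we add in successive stages as in convex integration.

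Section \ref{sec2} describes the scheme. Section \ref{sec3} proves the positive results, Section \ref{sec4} proves the instability, and Section \ref{sec5} concludes. The paper is theoretical and reports no computations.

\section{Crank--Nicolson finite volume approximation with variable diffusivities}\label{sec2}
Let $h_i=1/(n_i+1)$, $h=\max_ih_i$, $\mathbb Z_h=\prod_ih_i\mathbb Z$ and $\Omega_h=\Omega\cap\mathbb Z_h$. Vectors of length $N=n_1\cdots n_d$ are identified with functions on $\mathbb Z_h$ that vanish outside $\Omega_h$, and $\Pi$ is the restriction to $\Omega_h$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the complex Euclidean inner product and norm. The unitary Fourier transform $\hat v(\xi)$ lives on a torus, and $|\xi_i|$ means the distance from $\xi_i$ to $(2\pi/h_i)\mathbb Z$.

Fix a direction $i$, with unit vector $\be_i$. Put $s_l=(l+\frac12)_+^{\delta_i}-2(l-\frac12)_+^{\delta_i}+(l-\frac32)_+^{\delta_i}$ and $q_l=s_{l-1}-s_l$, and define
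\begin{gather*}
D_iv(x)=\frac{v(x)-v(x-h_i\be_i)}{h_i},\qquad
\cM_iv(x)=\frac{v(x-h_i\be_i)+6v(x)+v(x+h_i\be_i)}8,\\
S_{i,+}v(x)=\frac{h_i^{1-a_i}}{\Gamma(1+\delta_i)}\sum_{l\ge0}s_lv(x-lh_i\be_i),\\
S_{i,-}v(x)=-\frac{h_i^{1-a_i}}{\Gamma(1+\delta_i)}\sum_{l\ge0}s_lv(x+(l-1)h_i\be_i).
\end{gather*}
By \cite[Section 2]{QLHH}, $S_{i,+}v(x)$ and $-S_{i,-}v(x)$ are the left and right R-L derivatives of the piecewise linear interpolant of $v$ at the face centre $x-h_i\be_i/2$. We also use
\[
\bM_i=\Pi\cM_i\Pi,\quad \bM=\prod_i\bM_i,\quad \bM_i^\perp=\prod_{l\ne i}\bM_l,\quad \cM_i^\perp=\prod_{l\ne i}\cM_l,\quad \tilde S_{i,\pm}=S_{i,\pm}\cM_i^{-1}.
\]
The spectra of $\bM_i$ and $\cM_i$ lie in $[\frac12,1]$.

We integrate \eqref{pde} over the control volumes and evaluate each diffusivity at the centre of the face, writing $k^h_{i,\pm}(x)=k_{i,\pm}(x-h_i\be_i/2)$. This gives the stiffness matrix
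\[
\bL=\bL_k=\sum_{i,\pm}\Pi D_i^*\,k^h_{i,\pm}\,S_{i,\pm}\bM_i^\perp
\]
and the CN-FV scheme
\begin{equation}\label{scheme}
\bA\mathbf u^m=(2\bM-\bA)\mathbf u^{m-1}+\Delta t\,\mathbf F^{m-1/2},\qquad \bA=\bM+\frac{\Delta t}2\bL .
\end{equation}
Here $\mathbf F^{m-1/2}$ contains the cell averages of $f$. The amplification matrix is $\bE=2\bA^{-1}\bM-\bI$.

Let $\mathbf T_i=[q_{p-p'+1}]_{p,p'=1}^{n_i}$. Up to the factor $h_i^{-a_i}/\Gamma(1+\delta_i)$, the operators $\Pi D_i^*S_{i,+}$ and $\Pi D_i^*S_{i,-}$ act on grid lines as $\mathbf T_i$ and $\mathbf T_i^\top$. For constant coefficients, \eqref{scheme} is therefore the scheme of \cite{FLW,QLHH}.

The constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ in Sections \ref{sec2} and \ref{sec3} never depend on the step sizes. Put
\[
\rho_i(x)=x_i(1-x_i),\qquad \cE(v)=\sum_i\big\||\xi_i|^{a_i/2}\hat v\big\|^2 .
\]
At the $p$-th node of a grid line in direction $i$ we have $\rho_i\asymp h_i\bar p$, where $\bar p=\min(p,n_i+1-p)$.

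\begin{lemma}\label{lem:kernel}
Let $S$ be one of $S_{i,\pm}$, $\tilde S_{i,\pm}$, and let $a=a_i$.
\begin{description}
\item[(i)] $S$ is a convolution in direction $i$ with kernel $h_i^{1-a}s(l)$, where $\sum_ls(l)=0$, $|s(l)|\lesssim(1+|l|)^{-a}$ and $|s(l+1)-s(l)|\lesssim(1+|l|)^{-a-1}$. Its symbol is $O(|\xi_i|^{a-1})$.
\item[(ii)] $S^*D_i$ has kernel $h_i^{-a}t(l)$, where $|t(l)|\lesssim(1+|l|)^{-a-1}$ and $\sum_lt(l)=\sum_ll\,t(l)=0$. Its symbol $\ell$ satisfies $\operatorname{Re}\ell\asymp|\ell|\asymp|\xi_i|^a$ and $|\ell'|\lesssim|\xi_i|^{a-1}$.
\item[(iii)] $\|\rho_i^{-a/2}v\|^2\lesssim\cE(v)$ for every $v$ on $\Omega_h$.
\end{description}
\end{lemma}
\begin{proof}
The numbers $s_l$ and $-q_l$ are second and third differences of $x_+^{\delta_i}$. Hence $\sum_l s_l=0$, $|s_l|\lesssim l^{-a}$, and $-q_l\asymp l^{-a-1}$ for $l\ge3$. The kernel properties in (i) survive convolution with the exponentially decaying kernel of $\cM_i^{-1}$. Those in (ii) follow by summation by parts. All upper bounds on symbols then follow from $\sum_{l\ge1}l^{-a}\min(1,l|\theta|)\lesssim|\theta|^{a-1}$.

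Let $g_1=-(q_0+q_2)$ and $g_l=-q_{l+1}$ for $l\ge2$. By \cite[Lemma 2.1]{QLHH}, $g_1>0$, so $g_l\asymp l^{-a-1}$ for all $l\ge1$. For $S=S_{i,\pm}$,
\[
\operatorname{Re}\ell=\frac{h_i^{-a}}{\Gamma(1+\delta_i)}\sum_{l\ge1}g_l(1-\cos lh_i\xi_i)\gtrsim|\xi_i|^a,
\]
as the terms with $lh_i|\xi_i|\le\pi$ show. Passing to $\tilde S_{i,\pm}$ multiplies $\ell$ by a number in $[1,2]$. The same formula gives $\operatorname{Re}\ip{S_{i,+}^*D_iv}v\asymp h_i^{-a}\sum_{p<p'}g_{p'-p}|v_p-v_{p'}|^2$ on each line. Keeping only the pairs with one node outside $\Omega_h$ proves (iii).
\end{proof}

We call a matrix $\mathbf R$ on $\Omega_h$ a \emph{boundary operator} if, for some $i$, it acts separately on the grid lines in direction $i$ and $\|\rho_i^{a_i/2}\mathbf R\rho_i^{a_i/2}\|\lesssim1$. The next lemma removes the transversal mass matrices at the cost of such operators.

\begin{lemma}\label{lem:bdry}
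\begin{description}
\item[(i)] If on each line the $(p,p')$ entry of $\mathbf R$ is $O(h_i^{-a_i}(\bar p+\bar p')^{-1-a_i})$, then $\mathbf R$ and $\bM_i^{-1}\mathbf R$ are boundary operators.
\item[(ii)] For any bounded real coefficients $b=(b_{i,\pm})$, the matrix
\[
\bM^{-1}\bL_b^\top-\sum_{i,\pm}\Pi\tilde S_{i,\pm}^*\,b^h_{i,\pm}D_i
\]
is $\|b\|_\infty$ times a sum of $d$ boundary operators.
\end{description}
\end{lemma}
\begin{proof}
(i) The weighted entries are $O(1/(\bar p+\bar p'))$, so Hilbert's inequality applies. A Neumann series shows that the entries of $\bM_i^{-1}$ are $O(3^{-|p-p'|})$. Since $\bar p/\bar p'\le1+|p-p'|$, the matrix $\rho_i^{a_i/2}\bM_i^{-1}\rho_i^{-a_i/2}$ is bounded.

(ii) We have $\bM^{-1}\bL_b^\top v=\sum_{i,\pm}\bM_i^{-1}\Pi\cM_iU$, where $U=\tilde S_{i,\pm}^*b_{i,\pm}^hD_iv$. On a line, $\Pi\cM_iU-\bM_i\Pi U$ consists of $U_0/8$ at the first node and $U_{n_i+1}/8$ at the last. By Lemma \ref{lem:kernel}(i),
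\[
|U_0|+|U_{n_i+1}|\lesssim\|b\|_\infty h_i^{-a_i}\sum_{p'}(\bar p')^{-a_i}|v_{p'}|.
\]
The weighted entries of the remainder are thus $O(\|b\|_\infty\bar p^{\,a_i/2}3^{-\bar p}(\bar p')^{-a_i/2})$. They are square summable because $a_i>1$.
\end{proof}

\section{Preconditioner, stability and convergence behaviors}\label{sec3}
Fix any constants $c_i>0$, for instance $c_i=\sqrt{k_{\min}k_{\max}}$. The preconditioner of \cite{QLHH} is
\[
\bP=\bM+\frac{\Delta t}2\bL_\tau,\qquad \bL_\tau=\sum_i\frac{c_ih_i^{-a_i}}{\Gamma(1+\delta_i)}\,\tau(\mathcal H(\mathbf T_i))\,\bM_i^\perp,
\]
where $\mathcal H$ takes the symmetric part and $\tau(\mathcal H(\mathbf T_i))$ acts in direction $i$. The $\tau$ matrix \cite{BD} of $[t_{|p-p'|}]_{p,p'=1}^n$ is obtained by subtracting $t_{p+p'}$ when $p+p'\le n-1$, and $t_{2n+2-p-p'}$ when $p+p'\ge n+3$. Products with $\bP^{-1}$ and with $\bA$ cost $O(N\log N)$ operations.

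The eigenvalues of $\tau(\mathcal H(\mathbf T_i))^{-1}\mathcal H(\mathbf T_i)$ lie in $(\frac12,\frac32)$; see \cite{HLNS} and \cite[proof of Theorem 3.1]{QLHH}. With Lemma \ref{lem:kernel}, this gives
\begin{equation}\label{tau}
\ip{\bL_\tau v}v\asymp\cE(v)\qquad\text{for } v \text{ on }\Omega_h.
\end{equation}

Throughout this section we assume \eqref{H} and put $s=(\sigma_*+\sigma)/2$. We extend the diffusivities to $2$-periodic functions on $\mathbb R^d$ by even reflection, which preserves \eqref{H}.

\subsection{Norms for trial and test functions}
For a parameter $z\ge1$ let $y_i=z^{-1/a_i}|\xi_i|$. For a positive weight $w$ on $[0,\infty)^d$ put $\|f\|_{w,z}=\|w(y)\hat f\|$. We say that $w$ has \emph{order} $\mu\ge0$ if $w(y')\lesssim(1+|y-y'|)^\mu w(y)$ for all $y,y'$. Our weights are
\begin{gather*}
\lambda=1+\sum_iy_i^{a_i},\qquad R=1+\sum_iy_i,\qquad \varphi=\lambda^{1/a_1}R^{\sigma_*},\\
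w_i=(y_i+R^{\beta_i})^{\alpha_i}R^{-\sigma_*},\qquad \alpha_i=1-\frac{a_i}{a_1}\in[0,2\sigma_*],\qquad \beta_i=\frac{a_d}{a_i}\in\Big(\frac12,1\Big].
\end{gather*}
Every product of real powers of $\lambda$ and $R$ has finite order and a Lipschitz logarithm. The trial norm, the test norm and the dual of the trial norm are
\[
\|f\|_{X,z}=z^{1/2}\|f\|_{\lambda/\varphi,z},\qquad\|f\|_{Y,z}=z^{1/2}\|f\|_{\varphi,z},\qquad\|f\|_{X^*,z}=z^{-1/2}\|f\|_{\varphi/\lambda,z}.
\]
The $i$-th flux will be measured with the weight $w_i$. The threshold $\sigma_*$ comes from part (iii) of the next lemma.

\begin{lemma}\label{lem:weights}
\begin{description}
\item[(i)] $\lambda^{1/2}\le\varphi\lesssim\lambda$ and $R^{1-\sigma_*}\lesssim\varphi$. Moreover $\lambda^{1/2}/\varphi\to0$ as $|y|\to\infty$.
\item[(ii)] $y_i/w_i\le\varphi$ and $y_i^{a_i-1}w_i\lesssim\lambda/\varphi$.
\item[(iii)] Every $w_i$ has order $\sigma_*$.
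\end{description}
\end{lemma}
\begin{proof}
We have $R^{a_d}\lesssim\lambda$ and $a_d/a_1=1-2\sigma_*$. Hence $\varphi\gtrsim R^{1-\sigma_*}$ and $\lambda/\varphi\gtrsim R^{a_d-1+\sigma_*}\ge1$. The rest of (i) follows from $a_1<2$.

Put $g=y_i+R^{\beta_i}$, so that $y_i\le g\lesssim\lambda^{1/a_i}$. Then $\varphi w_i=\lambda^{1/a_1}g^{\alpha_i}$ satisfies $y_i\le\varphi w_i\lesssim\lambda^{1/a_i}$. Since $y_i^{a_i-1}\le\lambda^{1-1/a_i}$, this proves (ii).

For (iii), let $\Lambda=1+\sum_l|y_l-y_l'|$, mark values at $y'$ by a prime, and note that $\alpha_i(1-\beta_i)\le\sigma_*$. If $R\ge2\Lambda$, then $R'\asymp R$ and $g\ge\Lambda^{\beta_i}$. So $g'\lesssim g+\Lambda\lesssim\Lambda^{1-\beta_i}g$, and $w_i'/w_i\lesssim\Lambda^{\alpha_i(1-\beta_i)}$. If $R<2\Lambda$, then $1\le R,R'\le3\Lambda$. From $g'\le2R'$ and $g\ge R^{\beta_i}$ we get
\[
w_i'/w_i\lesssim(R')^{\alpha_i-\sigma_*}R^{\sigma_*-\alpha_i\beta_i}\lesssim\Lambda^{(\alpha_i-\sigma_*)_++(\sigma_*-\alpha_i\beta_i)_+}.
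\]
The exponent is one of $0$, $\alpha_i-\sigma_*$, $\sigma_*-\alpha_i\beta_i$ and $\alpha_i(1-\beta_i)$. Each is at most $\sigma_*$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $w$ have order $\mu$, let $\mu'>\mu$ be a non-integer, and let $b\in C^{\mu'}(\mathbb R^d)$. Put $b_z(x)=b(z^{-1/a_1}x_1,\dots,z^{-1/a_d}x_d)$. Then
\[
\|bf\|_{w,z}\lesssim\|b_z\|_{C^{\mu'}}\|f\|_{w,z}\le\|b\|_{C^{\mu'}}\|f\|_{w,z}.
\]
\end{lemma}
\begin{proof}
After rescaling we may take $z=1$, with arbitrary positive mesh widths. A Littlewood--Paley decomposition gives $b=\sum_{\Lambda=1,2,4,\dots}b^\Lambda$, where $b^\Lambda$ has frequencies in $\{|\eta|\le2\Lambda\}$ and $\|b^\Lambda\|_\infty\lesssim\Lambda^{-\mu'}\|b\|_{C^{\mu'}}$.

Cut each circle of the frequency torus into arcs of length between $\Lambda$ and $2\Lambda$, leaving it whole if it is shorter than $\Lambda$. Let $Q$ be a product of such arcs and $Q^*$ its $3\Lambda$-neighbourhood. The sets $Q^*$ have bounded overlap, and $\sup_Qw\lesssim\Lambda^\mu\inf_{Q^*}w$. On $Q$, the transform of $b^\Lambda f$ depends only on $\hat f|_{Q^*}$. Therefore
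\[
\|b^\Lambda f\|_{w,1}^2\le\|b^\Lambda\|_\infty^2\sum_Q\sup_Qw^2\,\|\hat f\|^2_{L^2(Q^*)}\lesssim\Lambda^{2(\mu-\mu')}\|b\|_{C^{\mu'}}^2\|f\|_{w,1}^2 .
\]
Take square roots and sum over $\Lambda$.
\end{proof}

Solutions of \eqref{pde} are singular at $\partial\Omega$, so we let the parameter grow towards the boundary. Put
\[
V(x)=z+\sum_i\rho_i(x)^{-a_i},\qquad z_j=2^jz,\qquad \Omega^j=\{x\in\Omega:\ z_j/2\le V(x)\le2z_j\}.
\]
Choose $0\le\chi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. For $j\ge0$ let $\chi_j=\chi(\log_2(V/z)-j)$ in $\Omega$, and $\chi_j=0$ elsewhere. Then $\sum_j\chi_j=1$ in $\Omega$, and $\chi_j$ is supported in $\Omega^j$. Since $|\partial_i^nV|\lesssim V^{1+n/a_i}$ and the mixed derivatives of $V$ vanish,
\begin{equation}\label{chi}
|\partial^\nu\chi_j|\lesssim z_j^{\nu_1/a_1+\dots+\nu_d/a_d}\qquad\text{for every multi-index }\nu.
\end{equation}
For vectors on $\Omega_h$ define
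\[
\|v\|_Y^2=\sum_j\|\chi_jv\|_{Y,z_j}^2,\qquad\|F\|_*^2=\sum_j\|\chi_jF\|_{X^*,z_j}^2,\qquad\|v\|_E^2=z\|v\|^2+\cE(v).
\]
By Lemmas \ref{lem:weights}(i) and \ref{lem:kernel}(iii), for every boundary operator $\mathbf R$,
\begin{equation}\label{embed}
\|V^{1/2}v\|\lesssim\min(\|v\|_Y,\|v\|_E),\qquad\|F\|_*\lesssim\|V^{-1/2}F\|,\qquad\|\mathbf Rv\|_*\lesssim\|V^{1/2}v\| .
\end{equation}

Distant layers are separated along grid lines. Fix $i$ and put $r_j=z_j^{-1/a_i}$. Let the nodes $x\in\Omega^j$ and $x'\in\Omega^l$ lie on one line in direction $i$, with $l\ge j+3$. Then $\rho_i(x')^{-a_i}\ge V(x')-V(x)\ge z_l/4$, so
\begin{equation}\label{sep}
\rho_i(x)\ge r_j/2,\qquad h_i\lesssim\rho_i(x')\le4r_l .
\end{equation}
Below, $J$ is a large integer depending only on the orders. In particular, $|x_i-x_i'|\gtrsim\rho_i(x)+\rho_i(x')$ when $l>j+J$.

\begin{lemma}\label{lem:rough}
For real coefficients $b=(b_{i,\pm})$ in $C^s(\mathbb R^d)$ and vectors $v,F$ on $\Omega_h$,
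\[
\|\bM^{-1}\bL_b^\top v\|_*\lesssim\|b\|_{C^s}\|v\|_Y,\qquad|\ip{\bM F}v|\lesssim\|F\|_*\|v\|_Y .
\]
\end{lemma}
\begin{proof}
Fix $i$ and a sign, and write $a=a_i$, $S=\tilde S_{i,\pm}$, $B=b^h_{i,\pm}$. We claim that, for $f$ supported in $\Omega^j$ and $g$ supported in $\Omega^l$,
\begin{equation}\label{pair}
|\ip{BSf}{D_ig}|\lesssim2^{-|j-l|(a-1)/(2a)}\|b\|_{C^s}\|f\|_{X,z_j}\|g\|_{Y,z_l}.
\end{equation}

If $|j-l|\le J$, the norms with parameters $z_j$ and $z_l$ are equivalent. Lemmas \ref{lem:mult} and \ref{lem:weights}(iii), followed by Lemmas \ref{lem:kernel}(i) and \ref{lem:weights}(ii), bound the left side by a constant times
\[
\|b\|_{C^s}\|Sf\|_{w_i,z_j}\|D_ig\|_{1/w_i,z_j}\lesssim\|b\|_{C^s}\,z_j^{1-1/a}\|f\|_{\lambda/\varphi,z_j}\,z_j^{1/a}\|g\|_{\varphi,z_j}.
\]
This is \eqref{pair}.

Now let $|j-l|>J$, $r=\max(r_j,r_l)$ and $r'=\min(r_j,r_l)$. Put $\psi(x)=(1-4\operatorname{dist}(x,\operatorname{supp}D_ig)/r_l)_+$, where the distance is measured along the line through $x$ in direction $i$. We may replace $Sf$ by $U=\psi Sf$ in \eqref{pair}. Apply Lemma \ref{lem:mult} with the weight $(1+y_i)^{\sigma_*}$ and the parameter $z_l$. Since $y_i(1+y_i)^{-\sigma_*}\lesssim\varphi$, we obtain
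\[
|\ip{BU}{D_ig}|\lesssim\|b\|_{C^s}\big(\|U\|+r_l\|D_iU\|\big)\,r_l^{a/2-1}\|g\|_{Y,z_l}.
\]
The function $U$ vanishes except on lines that meet the supports of both $f$ and $g$. On such a line, consider $\operatorname{supp}f$ and the set $\operatorname{supp}\psi$ enlarged by one cell. By \eqref{sep}, $h_i\lesssim r'$, one of the two sets lies within $O(r')$ of the end points, and their mutual distance is $\gtrsim r$.

By Lemma \ref{lem:kernel}(i) and $|D_i\psi|\le4/r_l$, the maps $f\mapsto U$ and $f\mapsto r_lD_iU$ have entries $O(h_i|x_i-x_i'|^{-a})$ on that line. Their squared Frobenius norms are therefore $O(r'r^{1-2a})$. Also $\|f\|\lesssim r_j^{a/2}\|f\|_{X,z_j}$. The powers of $r$ and $r'$ combine to
\[
(r')^{1/2}r^{1/2-a}(rr')^{a/2}r_l^{-1}\le(r'/r)^{(a-1)/2},
\]
which proves \eqref{pair}.

By \eqref{chi} and Lemma \ref{lem:mult}, multiplication by $\chi_j$ is bounded in $\|\cdot\|_{X,z_j}$. Duality and \eqref{pair} give
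\[
\|\chi_jS^*BD_iv\|_{X^*,z_j}\lesssim\|b\|_{C^s}\sum_l2^{-|j-l|(a-1)/(2a)}\|\chi_lv\|_{Y,z_l}.
\]
Young's convolution inequality, Lemma \ref{lem:bdry}(ii) and \eqref{embed} now prove the first assertion.

For the second, write $\ip{\bM F}v=\sum_{j,l}\ip{\chi_jF}{\cM_1\cdots\cM_d(\chi_lv)}$. The values of $V$ at neighbouring nodes of $\Omega_h$ are comparable, so only terms with $|j-l|\lesssim1$ remain. Each is $O(\|\chi_jF\|_{X^*,z_j}\|\chi_lv\|_{Y,z_l})$ because $\lambda/\varphi\le\varphi$.
\end{proof}

\subsection{An a priori estimate}
Lemma \ref{lem:rough} controls a small rough perturbation. We next treat coefficients $\kappa_{i,\pm}^2$, where the $\kappa_{i,\pm}$ are real trigonometric polynomials with
\begin{equation}\label{kappa}
k_{\min}/2\le\kappa_{i,+}^2+\kappa_{i,-}^2\le2k_{\max}.
\end{equation}
Constants that depend on the polynomials beyond \eqref{kappa} are written $C_\kappa$. They are unchanged by translations of the polynomials. All other constants are independent of $\kappa$.

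Multiplication by $e^{\ii\eta\cdot x}$ shifts $\xi$ by $\eta$, and $|\xi_i|^{a_i/2}$ is subadditive. So for $g=\kappa_{i,\pm}$ or $g=\kappa_{i,\pm}^2$, and any direction $l$,
\begin{equation}\label{half}
\big\||\xi_l|^{a_l/2}\widehat{gF}\big\|=\|gF_l\|+O(C_\kappa\|F\|),\qquad\text{where }\hat F_l=|\xi_l|^{a_l/2}\hat F .
\end{equation}
Let $K_{i,\pm}=(\kappa_{i,\pm}^2)^h$. The product rule $D_i(Kv)=KD_iv+(D_iK)\,v(\cdot-h_i\be_i)$, Lemma \ref{lem:kernel}(i) and $a_i-1\le a_i/2$ give
\begin{equation}\label{prod}
\|S^*K_{i,\pm}D_iv-S^*D_i(K_{i,\pm}v)\|\le C_\kappa\|v\|_E\qquad\text{for }S=S_{i,\pm},\ \tilde S_{i,\pm}.
\end{equation}

\begin{lemma}\label{lem:garding}
Let $T_{i,\pm}$ be either the family $\tilde S_{i,\pm}^*D_i$ or the family $\cM_i^\perp S_{i,\pm}^*D_i$. Let $\Psi$ be the Fourier multiplier $1$ or $\varphi\lambda^{-1/2}$ with parameter $z\ge1$. For $f\in\ell^2(\mathbb Z_h)$ and $F=\Psi f$,
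\[
\sum_{i,\pm}\ip{T_{i,\pm}(\kappa_{i,\pm}^2f)}{\Psi^2f}=w\,\cE(F)+O\Big(C_\kappa(h+z^{-1/2})\big(z\|F\|^2+\cE(F)\big)\Big),
\]
where $w$ is a complex number with $\operatorname{Re}w\asymp|w|\asymp1$.
\end{lemma}
\begin{proof}
Note that $z\|F\|^2+\cE(F)=z\|F\|_{\lambda^{1/2},z}^2$. A shift of $\xi$ by a fixed $\eta$ moves $y$ by at most $C_\eta z^{-1/2}$. It therefore changes $\lambda$ and $\Psi$ by factors $1+O(C_\eta z^{-1/2})$. By Lemma \ref{lem:kernel}(ii), the symbol $\ell$ of $T=T_{i,\pm}$ satisfies $|\ell|\lesssim z\lambda$ and
\[
|\ell(\xi+\eta)-\ell(\xi)|\le C_\eta(1+|\xi_i|^{a_i-1}+h|\xi_i|^{a_i})\lesssim C_\eta(h+z^{-1/2})z\lambda .
\]
Up to the stated error, we may thus replace $\ip{T\Psi\kappa^2\Psi^{-1}F}F$ first by $\ip{T\kappa^2F}F$ and then by $\ip{T\kappa F}{\kappa F}$. The last expression equals $w_{i,\pm}\||\xi_i|^{a_i/2}\widehat{\kappa F}\|^2$ with $\operatorname{Re}w_{i,\pm}\asymp|w_{i,\pm}|\asymp1$. By \eqref{half} it is $w_{i,\pm}\|\kappa_{i,\pm}F_i\|^2$, again up to the stated error. Finally, $\sum_{i,\pm}\|\kappa_{i,\pm}F_i\|^2\asymp\cE(F)$ by \eqref{kappa}.
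\end{proof}

The operator $T_0=\sum_{i,\pm}\frac{c_i}2\tilde S_{i,\pm}^*D_i$ has a real symbol, and $\ip{T_0F}F\asymp\cE(F)$. By this and \eqref{tau}, we can fix a convex set
\[
W=\{w\in\mathbb C:\ \operatorname{Re}w\ge c_W,\ |w|\le C_W\},\qquad0<c_W<1<C_W,
\]
such that the term $w\cE(F)$ of Lemma \ref{lem:garding} lies in $\ip{T_0F}FW$, and also in $\ip{\bL_\tau F}FW$ when $F$ is a vector on $\Omega_h$. The set $W$ depends only on $d$, $\delta_i$, $c_i$, $k_{\min}$ and $k_{\max}$.

\begin{lemma}\label{lem:key}
Assume \eqref{H} and let $\theta>0$. There are $h_*>0$ and $z_*\ge1$, depending only on $\theta$, $d$, $\delta_i$, $c_i$ and the constants in \eqref{H}, with the following property. Let $h\le h_*$, $z\ge z_*$, $|\zeta_0|\le z$, $|\zeta_1|,|\zeta_2|\le1$, and suppose that
\begin{equation}\label{adm}
|\zeta_0\mu+\zeta_1p+\zeta_2pw|\ge\theta(z\mu+p)\qquad\text{for all }\mu,p\ge0,\ w\in W.
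\end{equation}
Then $\bG=\zeta_0\bM+\zeta_1\bL_\tau+\zeta_2\bL^\top$ satisfies
\[
\|v\|_Y\lesssim\|\bM^{-1}\bG v\|_*\quad\text{for all }v,\qquad\text{and}\qquad\|\bG^{-1}\|\lesssim1/z .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ be small. Mollify $k_{i,\pm}$, add a small positive constant, and approximate the square root in $C^1$ by a trigonometric polynomial. Since $s<\sigma$, this produces $\kappa_{i,\pm}$ satisfying \eqref{kappa} and $\|k-\kappa^2\|_{C^s}<\varepsilon$. The class \eqref{H} is compact in $C^s$, so finitely many families $\kappa$ serve for all of it. Choose $h_*$ and $z_*$ so that $C_\kappa(h_*+z_*^{-1/2})\le\varepsilon$ for these families.

Let $\bG_\kappa$ be $\bG$ with $k$ replaced by $\kappa^2$. We prove
\begin{equation}\label{smooth}
\|v\|_Y\lesssim\|\bM^{-1}\bG_\kappa v\|_*
\end{equation}
with a constant independent of $\varepsilon$.

\emph{Step 1: the energy norm.} Put $\mu=\ip{\bM v}v$ and $p=\ip{\bL_\tau v}v$. By \eqref{prod} and Lemma \ref{lem:garding} with $\Psi=1$, there is $w\in W$ such that
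\[
\ip{\bG_\kappa v}v=\zeta_0\mu+\zeta_1p+\zeta_2pw+O(\varepsilon\|v\|_E^2).
\]
For small $\varepsilon$, it follows from \eqref{adm}, \eqref{tau} and Lemma \ref{lem:rough} that
\begin{equation}\label{energy}
\|v\|_E^2\lesssim|\ip{\bG_\kappa v}v|\lesssim\|\bM^{-1}\bG_\kappa v\|_*\|v\|_Y .
\end{equation}

\emph{Step 2: passage to the whole lattice.} Put
\[
T_{i,\pm}=\tilde S_{i,\pm}^*D_i,\qquad g_{i,\pm}=\zeta_1c_i/2+\zeta_2K_{i,\pm},\qquad\mathcal Gv=\zeta_0v+\sum_{i,\pm}T_{i,\pm}(g_{i,\pm}v).
\]
The matrix $\bL_\tau$ differs from the symmetric stiffness matrix with constant coefficients $c_i/2$ only by Hankel corrections. These have the entry bound of Lemma \ref{lem:bdry}(i). Hence Lemma \ref{lem:bdry}, \eqref{prod} and \eqref{embed} give
\begin{equation}\label{lattice}
\|\bM^{-1}\bG_\kappa v-\Pi\mathcal Gv\|_*\lesssim\|v\|_E .
\end{equation}

\emph{Step 3: one layer.} Let $f=\chi_jv$, let $\Psi=\varphi\lambda^{-1/2}$ with parameter $z_j$, and let $F=\Psi f$. Then
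\[
\|\Psi^2f\|_{X,z_j}^2=\|f\|_{Y,z_j}^2=z_j\|F\|^2+\cE(F).
\]
Lemma \ref{lem:garding} and \eqref{adm}, with $\mu=\|F\|^2$ and $p=\ip{T_0F}F$, yield
\[
\cE(F)\lesssim|\ip{\mathcal Gf}{\Psi^2f}|+\varepsilon\|f\|_{Y,z_j}^2\le\|\mathcal Gf\|_{X^*,z_j}\|f\|_{Y,z_j}+\varepsilon\|f\|_{Y,z_j}^2 .
\]
Splitting the frequencies into $\lambda\ge2$ and $\lambda<2$ shows that $z_j\|F\|^2\lesssim\cE(F)+z_j\|f\|^2$. For small $\varepsilon$ we conclude that
\begin{equation}\label{layer}
\|\chi_jv\|_{Y,z_j}\lesssim\|\chi_j\mathcal Gv\|_{X^*,z_j}+\sum_{i,\pm}\|[T_{i,\pm},\chi_j](g_{i,\pm}v)\|_{X^*,z_j}+z_j^{1/2}\|\chi_jv\| .
\end{equation}

\emph{Step 4: the commutators.} Drop the indices $i,\pm$ from $T$, $g$ and $a$. With $t(n)$ as in Lemma \ref{lem:kernel}(ii) and $\Delta_nu=u(\cdot-nh_i\be_i)-u$,
\[
[T,\chi_j]u=(T\chi_j)u+h_i^{-a}\sum_{n\ne0}t(n)(\Delta_n\chi_j)(\Delta_nu).
\]
Put $\varrho_n=|n|h_i/r_j$. The two vanishing moments of $t$ and \eqref{chi} give
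\[
|T\chi_j|\lesssim h_i^{-a}\sum_{n\ne0}|n|^{-1-a}\min(\varrho_n^2,\varrho_n)\lesssim r_j^{-a}=z_j .
\]
Moreover $|\Delta_n\chi_j|\lesssim\min(1,\varrho_n)$ and $\|\Delta_nu\|\lesssim\varrho_n^{a/2}\|u\|_{\lambda^{1/2},z_j}$. Summing in the same way gives $\|[T,\chi_j]u\|\lesssim z_j\|u\|_{\lambda^{1/2},z_j}$. Both sums are bounded as stated whether $h_i\le r_j$ or $h_i>r_j$.

Split $v=v'+v''$ with $v'=\sum_{|l-j|\le J}\chi_lv$. By \eqref{half} and Lemma \ref{lem:weights}(i), for every $\varepsilon'>0$,
\begin{align*}
\|[T,\chi_j](gv')\|_{X^*,z_j}&\lesssim z_j^{1/2}\|v'\|_{\lambda^{1/2},z_j}\\
&\lesssim\sum_{|l-j|\le J}\big(\varepsilon'\|\chi_lv\|_{Y,z_l}+C_{\varepsilon'}z_l^{1/2}\|\chi_lv\|\big).
\end{align*}
Since $\chi_jv''=0$, we have $[T,\chi_j](gv'')=-\chi_jT(gv'')$. By the separation of layers, this is pointwise $O(\chi_j\mathbf R|v|)$, where $\mathbf R$ is the boundary operator with entries $h_i^{-a}(\bar p+\bar p')^{-1-a}$. Its $X^*$ norm is therefore $O(\|\chi_jV^{-1/2}\mathbf R|v|\|)$.

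Now square \eqref{layer}, sum over $j$, and fix $\varepsilon'$ small. With \eqref{embed} and \eqref{lattice} we obtain
\[
\|v\|_Y\lesssim\|\bM^{-1}\bG_\kappa v\|_*+\|v\|_E .
\]
Inserting \eqref{energy} proves \eqref{smooth}.

Finally, $\bG-\bG_\kappa=\zeta_2\bL_{k-\kappa^2}^\top$, so Lemma \ref{lem:rough} gives $\|\bM^{-1}(\bG-\bG_\kappa)v\|_*\lesssim\varepsilon\|v\|_Y$. For small $\varepsilon$ this is absorbed in \eqref{smooth}, which proves the first assertion. By \eqref{embed} it implies $z^{1/2}\|v\|\lesssim z^{-1/2}\|\bG v\|$, which is the second.
\end{proof}

\subsection{Convergence of the GMRES method}
We apply Lemma \ref{lem:key} first to the pencil $\bA-\zeta\bP$.

\begin{theorem}\label{thm:gmres}
Assume \eqref{H}. There are $\omega\in(0,1)$ and $\varrho>0$, depending only on $d,\delta_i,c_i,k_{\min},k_{\max}$, and there are $C,h_0,\tau_0>0$, depending also on $\sigma$ and $H$, such that the following holds whenever $h\le h_0$ and $\Delta t\le\tau_0$.
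\begin{description}
\item[(i)] The eigenvalues of $\bP^{-1}\bA$ lie in the disc $|1-\zeta/\varrho|<\omega$.
\item[(ii)] For any $\mathbf b$ and any initial guess $\mathbf u_0$, the iterates $\mathbf u_\nu$ of unrestarted GMRES for $\bP^{-1}\bA\mathbf u=\bP^{-1}\mathbf b$ satisfy
\[
\|\bP^{-1}(\mathbf b-\bA\mathbf u_\nu)\|\le C\omega^\nu\|\mathbf b-\bA\mathbf u_0\| .
\]
\item[(iii)] The iteration $\mathbf u_{\nu+1}=\mathbf u_\nu+\varrho^{-1}\bP^{-1}(\mathbf b-\bA\mathbf u_\nu)$ satisfies
\[
\|\bA^{-1}\mathbf b-\mathbf u_\nu\|\le C\omega^\nu\|\mathbf b-\bA\mathbf u_0\| .
\]
\end{description}
\end{theorem}
\begin{proof}
Let $\varrho=C_W^2/c_W$. Then $|1-w/\varrho|^2\le1-c_W^2/C_W^2$ on $W$. Choose $\omega\in(0,1)$ with $\omega^2>1-c_W^2/C_W^2$. There is $\theta>0$ such that $\operatorname{dist}(\zeta,W)\ge\theta(1+|\zeta|)$ whenever $|1-\zeta/\varrho|\ge\omega$.

For such $\zeta$ and $z=2/\Delta t$, take $(\zeta_0,\zeta_1,\zeta_2)=(z(1-\zeta),-\zeta,1)/(1+|\zeta|)$. Condition \eqref{adm} holds, because $(z\mu+pw)/(z\mu+p)$ is a convex combination of $1\in W$ and $w\in W$. Here $\bG=z(\bA-\zeta\bP)^\top/(1+|\zeta|)$. Lemma \ref{lem:key} gives
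\[
\|(\zeta\bP-\bA)^{-1}\|\lesssim1\qquad\text{for }|1-\zeta/\varrho|\ge\omega,
\]
which proves (i). For $g$ holomorphic near the closed disc,
\[
g(\bP^{-1}\bA)\bP^{-1}=\frac1{2\pi\ii}\oint_{|1-\zeta/\varrho|=\omega}g(\zeta)(\zeta\bP-\bA)^{-1}\,d\zeta .
\]
Taking $g(\zeta)=(1-\zeta/\varrho)^\nu$ and using the minimality of the GMRES residual proves (ii). The disc does not contain $0$, and $g(\zeta)=\zeta^{-1}(1-\zeta/\varrho)^\nu$ proves (iii).
\end{proof}

All norms in Theorem \ref{thm:gmres} are Euclidean, so the weights appear only in the proof. The bounds in (ii) and (iii) fall below $\epsilon\|\mathbf b-\bA\mathbf u_0\|$ after $O(N\log N\log(2/\epsilon))$ operations. The rate $\omega$ depends on the range of the diffusivities but not on their H\"older norm.

\subsection{Stability and convergence of the CN-FV scheme}
Put $\bB=\bM^{-1}\bL$, so that $\bE=(\bI+\frac{\Delta t}2\bB)^{-1}(\bI-\frac{\Delta t}2\bB)$. We use the following known result.

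\begin{lemma}[\cite{CLPT}; see also {\cite[Chapter 9]{Th}}]\label{lem:cn}
Let $0<\vartheta<\pi/2$, and suppose that $\|(\zeta+\bB_0)^{-1}\|\le C_1/|\zeta|$ for $\zeta\ne0$ with $|\arg\zeta|\le\pi/2+\vartheta$. Then, for every $\Delta t>0$, the powers of $(\bI+\frac{\Delta t}2\bB_0)^{-1}(\bI-\frac{\Delta t}2\bB_0)$ are bounded by a constant depending only on $C_1$ and $\vartheta$.
\end{lemma}

\begin{theorem}\label{thm:stab}
Assume \eqref{H}. There are $C,h_0,\tau_0>0$, depending only on $d$, $\delta_i$ and the constants in \eqref{H}, such that for $h\le h_0$ and $\Delta t\le\tau_0$ the scheme \eqref{scheme} is uniquely solvable and
\[
\|\mathbf u^m\|\le Ce^{Cm\Delta t}\Big(\|\mathbf u^0\|+\Delta t\sum_{l=1}^m\|\mathbf F^{l-1/2}\|\Big).
\]
\end{theorem}
\begin{proof}
Take $c_i=1$, and choose $\vartheta>0$ with $|\arg w|\le\pi/2-2\vartheta$ on $W$. If $|\arg\zeta|\le\pi/2+\vartheta$, the angle between $\zeta$ and $w$ is at most $\pi-\vartheta$. So $(\zeta,0,1)$ satisfies \eqref{adm} with $z=|\zeta|$ and a fixed $\theta$. Lemma \ref{lem:key} gives
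\begin{equation}\label{res}
\|(\zeta+\bB)^{-1}\|\lesssim1/|\zeta|\qquad\text{on }\ \Sigma=\{|\zeta|\ge z_*,\ |\arg\zeta|\le\pi/2+\vartheta\}.
\end{equation}
In particular $\|\bA^{-1}\|\lesssim1$ for $\Delta t\le2/z_*$.

Lemma \ref{lem:cn} applies to $\bB_0=\bB+z_*/\cos\vartheta$. Let $\bE_0$ be the corresponding amplification matrix and $C_2$ a bound for its powers. The resolvent identity gives $\|\bE-\bE_0\|\le C_3\Delta t$. Expanding $(\bE_0+(\bE-\bE_0))^m$ yields $\|\bE^m\|\le C_2(1+C_2C_3\Delta t)^m$. The claim now follows from $\mathbf u^m=\bE\mathbf u^{m-1}+\Delta t\bA^{-1}\mathbf F^{m-1/2}$.
\end{proof}

The same estimates give a meaning to \eqref{pde} for all diffusivities in \eqref{H}. Let $Q_h$ take averages over the control volumes. Let $J_h$ extend a vector by constants on these volumes and by zero elsewhere. Let $\mathcal V$ be the space of $u\in L^2(\mathbb R^d)$ that vanish outside $\Omega$ and have $\cE(u)<\infty$. Dilation and mollification show that $C_c^\infty(\Omega)$ is dense in $\mathcal V$.

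\begin{theorem}\label{thm:conv}
Assume \eqref{H}. There is an operator $\cL_k$ such that $-\cL_k$ generates an analytic semigroup on $L^2(\Omega)$ and the following holds.
\begin{description}
\item[(i)] For Lipschitz diffusivities, $\cL_k$ is the operator defined by the Galerkin form of \eqref{pde} on $\mathcal V$.
\item[(ii)] If $k$ and $k'$ satisfy \eqref{H} and $\zeta>z_*$, then
\[
\|(\zeta+\cL_k)^{-1}-(\zeta+\cL_{k'})^{-1}\|\lesssim\zeta^{-1}\|k-k'\|_{C^s}.
\]
\item[(iii)] If $f=0$, $u_0\in L^2(\Omega)$ and $\mathbf u^0=Q_hu_0$, then
\[
\max_{m\Delta t\le T}\|J_h\mathbf u^m-e^{-m\Delta t\cL_k}u_0\|_{L^2(\Omega)}\to0\qquad\text{as }h,\Delta t\to0.
\]
\end{description}
Properties (i) and (ii) determine $\cL_k$ uniquely.
\end{theorem}
\begin{proof}
Put $\mathcal R_h^k(\zeta)=J_h(\zeta+\bB)^{-1}Q_h$. For $\bG_k=\zeta\bM+\bL_k^\top$ we have $\bG_k^{-1}-\bG_{k'}^{-1}=\bG_k^{-1}\bL_{k'-k}^\top\bG_{k'}^{-1}$. Lemmas \ref{lem:key} and \ref{lem:rough} and \eqref{embed} therefore give
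\begin{equation}\label{lip}
\|\mathcal R_h^k(\zeta)-\mathcal R_h^{k'}(\zeta)\|\lesssim|\zeta|^{-1}\|k-k'\|_{C^s},\qquad\zeta\in\Sigma .
\end{equation}

Suppose first that $k$ is Lipschitz. Lemma \ref{lem:mult} with the weight $(1+y_i)^{\delta_i/2}$ gives $|\ip{\bL_bu}v|\lesssim\|b\|_{C^{1/2}}\|u\|_E\|v\|_E$. We may choose $\kappa$ with $\|k-\kappa^2\|_{C^{1/2}}$ small. Step 1 of Lemma \ref{lem:key} then shows $\operatorname{Re}\ip{(z\bM+\bL)v}v\gtrsim\|v\|_E^2$ for large real $z$ and small $h$. The same Fourier arguments on $\mathbb R^d$ show that the Galerkin form, shifted by $z$, is bounded and coercive on $\mathcal V$.

For such $z$ and $g\in L^2(\Omega)$, the functions $\mathcal R_h^k(z)g$ have bounded discrete energy, once the Euclidean norms are scaled by the cell volume. By the Kolmogorov--Riesz criterion they are precompact in $L^2$, and by Fatou's lemma their limit points lie in $\mathcal V$. Their discrete fluxes are bounded in $L^2$, since $a_i-1\le a_i/2$. The operators $S_{i,\pm}$ and their adjoints are consistent on smooth functions, so the fluxes converge weakly to those of the limit.

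Testing with $C_c^\infty(\Omega)$ shows that every limit point is the Galerkin solution. Thus $\mathcal R_h^k(z)$ converges strongly to the Galerkin resolvent. By \eqref{res} and Vitali's theorem, $\mathcal R_h^k(\zeta)$ converges strongly throughout the interior of $\Sigma$.

A general $k$ is the $C^s$ limit of its mollifications, which satisfy \eqref{H}. By \eqref{lip}, $\mathcal R_h^k(\zeta)$ again has a strong limit $\mathcal R^k(\zeta)$. The limit inherits \eqref{res}, \eqref{lip} and the resolvent identity. Moreover $\zeta\mathcal R^k(\zeta)\to I$ strongly as $\zeta\to+\infty$, because this holds for Lipschitz $k$ and \eqref{lip} is uniform in $\zeta$. Hence $\mathcal R^k(\zeta)=(\zeta+\cL_k)^{-1}$ for a densely defined operator $\cL_k$, and $-\cL_k$ generates an analytic semigroup. This proves (i), (ii) and uniqueness.

For (iii), fix $\zeta>z_*$. By stability and the density of the range of $\mathcal R^k(\zeta)^2$, it is enough to use the initial vectors $(\zeta+\bB)^{-2}Q_hg$. Taylor's formula gives $\|(\bE-e^{-\Delta t\bB})(\zeta+\bB)^{-2}\|=O(\Delta t^2)$. By telescoping, the time discretization error on $[0,T]$ is $O(\Delta t)$, uniformly in $h$. The contour integral for the semigroup and dominated convergence give $J_he^{-t\bB}Q_h\to e^{-t\cL_k}$ strongly for each $t>0$. For our initial vectors the orbits are uniformly Lipschitz in $t$, so the convergence is uniform on $[0,T]$.
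\end{proof}

\section{Instability at the critical exponent}\label{sec4}
In this section $d\ge2$ and $\delta_1<\delta_d$, and we write $\sigma=\sigma_*\in(0,\frac14)$. The diffusivity is scalar, $k_{i,\pm}=k$. For $k\in C^\infty(\overline\Omega)$ and complex-valued $u\in C_c^\infty(\Omega)$,
\[
\cL_ku=-\sum_i\partial_i(k\cS_iu)\quad\text{in }\Omega,
\]
where $\cS_i$ is the Fourier multiplier on $\mathbb R^d$ with symbol $\ii\gamma_i\operatorname{sgn}(\xi_i)|\xi_i|^{a_i-1}$ and $\gamma_i=2\cos(\pi\delta_i/2)>0$. Fix $x_0\in\Omega$ and $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ near $x_0$. Put
\[
\cC u=\partial_1(\psi^2\cS_du),\qquad g_m=\gamma_1|m|^{a_1}+\gamma_d|m|^{a_d},\qquad c_*=\frac{\gamma_1}{2g_1}.
\]
The cross-diffusion term $\cC$ has an indefinite symbol and does not occur in \eqref{pde}. The next lemma shows that a fast oscillation of $k$, of vanishing amplitude and bounded $C^\sigma$ norm, produces it.

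\begin{lemma}\label{lem:osc}
Let $k\in C^\infty(\overline\Omega)$ be positive, $u\in C_c^\infty(\Omega)$, $\mu\in\mathbb R$ and $\varepsilon>0$. Put
\[
\theta(x)=\Lambda^{1-2\sigma}x_1+\Lambda x_d,\qquad k_\Lambda=k+\varepsilon\Lambda^{-\sigma}\psi\sqrt k\,\cos\theta .
\]
There are $u_\Lambda\in C_c^\infty(\Omega)$ such that, in $L^2(\Omega)$ as $\Lambda\to\infty$,
\[
u_\Lambda\to u,\qquad(\cL_{k_\Lambda}+\mu\cC)u_\Lambda\to\big(\cL_k+(\mu+c_*\varepsilon^2)\cC\big)u .
\]
\end{lemma}
\begin{proof}
Write $b=\varepsilon\psi\sqrt k$, $\eta_1=\Lambda^{1-2\sigma}$ and $\eta_d=\Lambda$. Then $\eta_1^{a_1}=\eta_d^{a_d}=\Lambda^{a_d}$ and $\eta_1,\eta_d\ge\Lambda^\sigma$. Let $\cO(p)$ be the class of sums
\[
v=\sum_{0<|m|\le m_0}\phi_me^{\ii m\theta},
\]
where $m_0$ is independent of $\Lambda$, each $\phi_m$ is smooth and supported in $\operatorname{supp}\psi$, and $\phi_m$ and each of its derivatives are $O(\Lambda^p)$. We write $\equiv$ for equality up to a term that tends to zero in $L^2(\Omega)$. Put $p_0=1-\sigma-a_d<0$, and let $v\in\cO(p)$ with $p\le p_0$.

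For $i\notin\{1,d\}$ the phase does not depend on $x_i$, so $\partial_i(k_\Lambda\cS_iv)\equiv0$. For $i\in\{1,d\}$, expand the symbol of $\cS_i$ about $m\eta_i$. After $n\ge1$ terms, the Taylor remainder at $m\eta_i+\xi_i$ is $O(\eta_i^{a_i-1-n}|\xi_i|^n)$ for all real $\xi_i$. The Taylor polynomial acts on $\phi_m$ as a differential operator. Taking $n$ large gives
\begin{equation}\label{wkb}
\cS_iv=\sum_m\ii\gamma_i\operatorname{sgn}(m)|m\eta_i|^{a_i-1}\phi_me^{\ii m\theta}+\eta_i^{a_i-2}\,\cO(p)+O_{H^1}(\Lambda^{-2}).
\end{equation}
The last term has no effect on the limit, since $\|k_\Lambda\|_{C^1}=O(\Lambda)$.

Insert \eqref{wkb} into $(\cL_{k_\Lambda}+\mu\cC)v$. The leading term of $\cL_kv$ is $k\Lambda^{a_d}\sum_mg_m\phi_me^{\ii m\theta}$. All other oscillating terms are smaller by at least a factor $\Lambda^{-\sigma}$. Indeed, the lower-order terms of $\cL_kv$ gain $\eta_i^{-1}$, the terms containing $k_\Lambda-k$ gain $\Lambda^{-\sigma}$, and $\cC v$ gains $\eta_1/\eta_d=\Lambda^{-2\sigma}$.

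A non-oscillating term arises only from the product of $\cos\theta$ with the modes $m=\pm1$. Its size in direction $i$ is governed by $\Lambda^{-\sigma}\eta_i^{a_i-1}$, which is $\Lambda^{-p_0}$ for $i=1$ and $\Lambda^{-p_0-2\sigma}$ for $i=d$. Consequently
\begin{equation}\label{cell}
\begin{aligned}
(\cL_{k_\Lambda}+\mu\cC)v\equiv{}&k\Lambda^{a_d}\sum_mg_m\phi_me^{\ii m\theta}+\cO(p+a_d-\sigma)\\
&-\frac{\ii\gamma_1}2\Lambda^{-p_0}\partial_1\big(b(\phi_1-\phi_{-1})\big).
\end{aligned}
\end{equation}
The last term tends to zero if $p<p_0$.

Direct differentiation gives
\[
(\cL_{k_\Lambda}-\cL_k)u=\Lambda^{1-\sigma}b\,(\cS_du)\sin\theta+\cO(p_0+a_d-\sigma).
\]
We cancel the leading term with
\[
v_0=-\Lambda^{p_0}\frac{b\,\cS_du}{kg_1}\sin\theta\in\cO(p_0).
\]
For $v_0$, the last term of \eqref{cell} equals $c_*\partial_1(b^2k^{-1}\cS_du)=c_*\varepsilon^2\cC u$. The remaining error lies in $\cO(p_0+a_d-\sigma)$.

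Suppose that the error is $\sum_mr_me^{\ii m\theta}\in\cO(p_0+a_d-n\sigma)$ with $n\ge1$. Add
\[
v_n=-\Lambda^{-a_d}\sum_m\frac{r_m}{kg_m}e^{\ii m\theta}\in\cO(p_0-n\sigma).
\]
By \eqref{cell}, the new error lies in $\cO(p_0+a_d-(n+1)\sigma)$, up to terms tending to zero. After finitely many steps this exponent is negative. Then $u_\Lambda=u+\sum_nv_n$ has the required properties.
\end{proof}

One oscillation contributes only $c_*\varepsilon^2\cC$. For widely separated frequencies, however, the contributions add up while the H\"older seminorms do not. For $0<r<1$ let
\[
\mathcal K_r=\{k\in C(\overline\Omega):\ \|k-1\|_\infty\le r,\ [k]_{\sigma_*}\le r\}.
\]
With the uniform metric, $\mathcal K_r$ is a complete metric space.

\begin{lemma}\label{lem:dense}
Let $\epsilon>0$. The smooth $k\in\mathcal K_r$ for which there are $z\ge1/\epsilon$ and $u\in C_c^\infty(\Omega)$ with
\[
\|(z+\cL_k)u\|_{L^2(\Omega)}<\epsilon z\|u\|_{L^2(\Omega)}
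\]
are dense in $\mathcal K_r$.
\end{lemma}
\begin{proof}
Shrinking $k-1$, reflecting and mollifying, we may start from a smooth $k$ with $\|k-1\|_\infty<r$ and $[k]_\sigma<r$. Choose a nonzero $\phi\in C_c^\infty(\Omega)$ supported where $\psi=1$ and $g_1|k-k(x_0)|<\epsilon/2$. Let
\[
u=\phi\exp\big(\ii(z^{1/a_1}x_1+z^{1/a_d}x_d)\big),\qquad\mu=\gamma_d^{-1}\big(1+g_1k(x_0)\big)z^{1/a_d-1/a_1}.
\]
The expansion used for \eqref{wkb} gives, in $L^2(\Omega)$ as $z\to\infty$,
\[
\cL_ku=zg_1ku+o(z),\qquad\mu\cC u=-z\big(1+g_1k(x_0)\big)u+o(z).
\]
We can therefore fix $z\ge1/\epsilon$ such that
\begin{equation}\label{quasi}
\|(z+\cL_k+\mu\cC)u\|_{L^2(\Omega)}<\epsilon z\|u\|_{L^2(\Omega)}.
\end{equation}

Choose an integer $n$ so large that $\varepsilon=(\mu/(c_*n))^{1/2}$ satisfies $3\varepsilon<r$. By Lemma \ref{lem:osc}, for large $\Lambda$ the strict inequality \eqref{quasi} remains true when $(k,\mu,u)$ is replaced by $(k_\Lambda,\mu-c_*\varepsilon^2,u_\Lambda)$.

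We check that $k_\Lambda$ satisfies the same strict bounds as $k$. Clearly $\|k_\Lambda-k\|_\infty\to0$. Also $[\Lambda^{-\sigma}\cos\theta]_\sigma\le2$ and $\sqrt k\le\sqrt2$. Fix $\varrho>0$. For pairs of points at distance at least $\varrho$, the H\"older quotient of $k_\Lambda$ is at most $[k]_\sigma+o(1)$. For closer pairs it is at most $\|\nabla k\|_\infty\varrho^{1-\sigma}+3\varepsilon+o(1)$. Taking first $\varrho$ small and then $\Lambda$ large gives $[k_\Lambda]_\sigma<r$.

Thus the step can be repeated with the same $\varepsilon$ and $z$. After $n$ steps the coefficient of $\cC$ in \eqref{quasi} is zero. The total change of $k$ is as small in the uniform norm as we wish.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $d\ge2$, $\delta_1<\delta_d$ and $0<r<1$. For every $k$ in a dense $G_\delta$ subset of $\mathcal K_r$, there are grids with $h_1=\dots=h_d=h^{(\nu)}\to0$ and numbers $\tau_\nu\to0$ such that the scheme \eqref{scheme} with $k_{i,\pm}=k$ has the following properties on these grids.
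\begin{description}
\item[(i)] For $\Delta t=\tau_\nu$, the smallest singular values of $\bA$ and of $\bP^{-1}\bA$ tend to zero.
\item[(ii)] For every $T>0$ and every choice of time steps $0<\Delta t_\nu\le\tau_\nu/2$ for which $\bA$ is invertible,
\[
\max_{m\Delta t_\nu\le T}\|\bE^m\|\to\infty\qquad\text{as }\nu\to\infty .
\]
\end{description}
\end{theorem}
\begin{proof}
Let $\mathcal U_\nu$ be the set of $k\in\mathcal K_r$ for which there are a grid with equal widths $h\le1/\nu$, a number $z\ge\nu$ and a vector $\mathbf u$ such that
\begin{equation}\label{dq}
\|(z+\bB)\mathbf u\|<\nu^{-1}z\|\mathbf u\|,\qquad\bB=\bM^{-1}\bL_k .
\end{equation}
This set is open, since on a fixed grid $\bL_k$ depends continuously on finitely many values of $k$.

For density, let $k$ be smooth and $u\in C_c^\infty(\Omega)$. The value $S_{i,\pm}u$ is a fractional integral of order $\delta_i$ of the slope of the interpolant of $u$, and these slopes converge uniformly. The same applies to $S_{i,\pm}D_i^*u=D_i^*S_{i,\pm}u$. By the product rule, $(z\bM+\bL_k)u-(z+\cL_k)u\to0$ uniformly on $\Omega_h$. Since $\|\bM^{-1}\|\le2^d$, Lemma \ref{lem:dense} with $\epsilon=2^{-d}/\nu$ shows that $\mathcal U_\nu$ is dense. By Baire's theorem, $\bigcap_\nu\mathcal U_\nu$ is a dense $G_\delta$ set.

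Fix $k$ in this set, take $h^{(\nu)}$, $z$ and $\mathbf u$ from \eqref{dq}, and put $\tau_\nu=2/z$. For $\Delta t=\tau_\nu$ we have $\bA=z^{-1}\bM(z+\bB)$, so $\|\bA\mathbf u\|<\|\mathbf u\|/\nu$. Since $\|\bP^{-1}\|\le2^d$, this proves (i).

For (ii), let $\Delta t\le1/z$ and $g=(1+z\Delta t/2)/(1-z\Delta t/2)\ge e^{z\Delta t}$. From $(\bI+\frac{\Delta t}2\bB)^{-1}=\frac12(\bI+\bE)$ we get
\[
\bE-g\bI=-\frac{g-1}{z}\,\frac{\bI+\bE}2\,(z+\bB).
\]
Let $m=\lfloor T/\Delta t\rfloor$ and $C_\nu=\max_{l\le m}\|\bE^l\|$. By \eqref{dq},
\[
\|\bE^m\mathbf u-g^m\mathbf u\|\le\sum_{l<m}g^{m-1-l}\|\bE^l(\bE-g\bI)\mathbf u\|\le\frac{C_\nu}\nu(g^m-1)\|\mathbf u\| .
\]
Hence $g^m\le C_\nu(1+g^m/\nu)$. Since $g^m\ge e^{\nu T-1}$, we conclude that $C_\nu\ge\frac12\min(\nu,e^{\nu T-1})$.
\end{proof}

Theorem \ref{thm:neg} shows that, for unequal orders, both Theorem \ref{thm:stab} and Theorem \ref{thm:gmres}(iii) become false when $\sigma\le\sigma_*$. We do not claim that the preconditioned residual bound in Theorem \ref{thm:gmres}(ii) also fails.

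\begin{remark}{\rm
The instability belongs to the equation and is not an artefact of the scheme. A bound for $e^{-t\cL_k}$ on $[0,T]$, uniform over the smooth $k\in\mathcal K_r$, would give $\|(z+\cL_k)^{-1}\|\le C/z$ for all large $z$, uniformly in $k$. Lemma \ref{lem:dense} excludes this.}
\end{remark}

\section{Conclusions}\label{sec5}
For conservative SFDEs on a cube with unequal orders, the CN-FV scheme with small step sizes is stable for all nondegenerate $C^\sigma$ diffusivities if and only if
\[
\sigma>\frac{\delta_{\max}-\delta_{\min}}{2(2-\delta_{\min})}.
\]
In this range, and for every $\sigma>0$ when the orders are equal, the scheme converges and the constant-coefficient sine transform preconditioner gives a GMRES rate independent of the step sizes. For $d\ge2$ the thresholds fill $[0,\frac14)$, so $1/4$ is the least exponent that is sufficient for all orders. Our results concern time-independent coefficients and uniform tensor grids. Convergence orders for rough diffusivities and sharp bounds for $h_0$ and $\tau_0$ remain to be found.

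\begin{thebibliography}{99}
\bibitem{QLHH} W. Qu, S.-L. Lei, S. Y. Hon, Y.-Y. Huang, Optimal preconditioning techniques for finite volume approximation of three-dimensional conservative space-fractional diffusion equations, arXiv:2511.21198.
\bibitem{FSWZ} H. Fu, Y. Sun, H. Wang, X. Zheng, Stability and convergence of a Crank--Nicolson finite volume method for space fractional diffusion equations, Appl. Numer. Math. 139 (2019) 38--51.
\bibitem{FLW} H. Fu, H. Liu, H. Wang, A finite volume method for two-dimensional Riemann--Liouville space-fractional diffusion equation and its efficient implementation, J. Comput. Phys. 388 (2019) 316--334.
\bibitem{HLNS} X. Huang, X.-L. Lin, M. K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, arXiv:2102.01371.
\bibitem{LN} X.-L. Lin, M. K. Ng, A $\tau$-preconditioner for space fractional diffusion equation with non-separable variable coefficients, arXiv:2404.11390.
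\bibitem{SZGS} Z.-H. She, X. Zhang, X.-M. Gu, S. Serra-Capizzano, On $\tau$-preconditioners for a quasi-compact difference scheme to Riesz fractional diffusion equations with variable coefficients, arXiv:2404.10221.
\bibitem{HQHL} Y.-Y. Huang, W. Qu, S. Y. Hon, S.-L. Lei, An optimal preconditioner for high-order scheme arising from multi-dimensional Riesz space fractional diffusion equations with variable coefficients, arXiv:2507.23408.
\bibitem{KIKST} M. F. Khan, A. Ilyas, R. Krause, S. Serra-Capizzano, C. Tablino-Possio, Structure-preserving preconditioning of discrete space-fractional diffusion equations with variable coefficient and $\theta$-method, arXiv:2603.15122.
\bibitem{PNW} J. Pan, M. K. Ng, H. Wang, Fast iterative solvers for linear systems arising from time-dependent space-fractional diffusion equations, SIAM J. Sci. Comput. 38 (2016) A2806--A2826.
\bibitem{DMS} M. Donatelli, M. Mazza, S. Serra-Capizzano, Spectral analysis and multigrid methods for finite volume approximations of space-fractional diffusion equations, SIAM J. Sci. Comput. 40 (2018) A4007--A4039.
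\bibitem{ER} V. J. Ervin, J. P. Roop, Variational formulation for the stationary fractional advection dispersion equation, Numer. Methods Partial Differential Equations 22 (2006) 558--576.
\bibitem{WY} H. Wang, D. Yang, Wellposedness of variable-coefficient conservative fractional elliptic differential equations, SIAM J. Numer. Anal. 51 (2013) 1088--1107.
\bibitem{YW} D. Yang, H. Wang, Wellposedness and regularity of steady-state two-sided variable-coefficient conservative space-fractional diffusion equations, arXiv:1606.04912.
\bibitem{CK} J. Chaker, M. Kassmann, Nonlocal operators with singular anisotropic kernels, arXiv:1803.01835.
\bibitem{Ch} J. Chaker, The martingale problem for a class of nonlocal operators of diagonal type, arXiv:1802.05888.
\bibitem{FJR} M. Friesen, P. Jin, B. R\"udiger, Existence of densities for stochastic differential equations driven by L\'evy processes with anisotropic jumps, arXiv:1810.07504.
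\bibitem{KKR} T. Kulczycki, A. Kulik, M. Ryznar, On weak solution of SDE driven by inhomogeneous singular L\'evy noise, Trans. Amer. Math. Soc. 375 (2022).
\bibitem{BLP} A. Bensoussan, J.-L. Lions, G. Papanicolaou, Asymptotic Analysis for Periodic Structures, North-Holland, 1978.
\bibitem{BD} D. Bini, F. Di Benedetto, A new preconditioner for the parallel solution of positive definite Toeplitz systems, in: Proc. 2nd ACM Symposium on Parallel Algorithms and Architectures, 1990, pp. 220--223.
\bibitem{CLPT} M. Crouzeix, S. Larsson, S. Piskarev, V. Thom\'ee, The stability of rational approximations of analytic semigroups, BIT 33 (1993) 74--84.
\bibitem{Th} V. Thom\'ee, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.
\end{thebibliography}
\end{document}
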